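\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\begin{document}
\title{Stablecoin Governance Equilibrium from a Single Revenue Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the equilibrium theorem of Huo, Klages-Mundt, Minca, M\"unter and Wind for a one-period stablecoin game with log-normal collateral and no governance attacks. One identity bounds fee revenue at every interest rate, and its equality case is the equilibrium. Their upper bounds on volatility and on the collateral factor are not needed. Their printed theorem omits a condition used earlier in their argument, that the proposed issuance respects the collateral cap, and it is false without it. We prove that this condition and their participation assumption are together necessary and sufficient for their conclusion. We also solve the game when the cap condition fails.
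\end{abstract}

\section{Introduction}

In a stablecoin such as Dai, holders of governance tokens (GOV) set an interest rate, and vaults decide how many coins to issue against risky collateral. A higher rate earns more per coin but reduces issuance, and it may drive the vaults away. The resulting fee income matters for security, since it is what governors forfeit by attacking their own system.

Huo et al.~\cite{huo} model this interaction as a Stackelberg game. Their main result \cite[Theorem~1]{huo} identifies a unique equilibrium $(F,\delta)=(\varphi(\delta^*),\delta^*)$. Here $\varphi(\delta)$ is the unconstrained optimal issuance at rate $\delta$, and $\delta^*$ solves GOV's first-order condition.

{\it Related work.}
The model of \cite{huo} combines the framework of \cite{stablecoins2} with the option valuation of debt \cite{bs,merton}. The proof there substitutes the vault's reply into GOV's revenue and differentiates through the normal quantile function. It splits the rates at two thresholds and arranges these with two parameter restrictions. This takes three propositions and a lemma before the theorem itself. We know of no later proof; the Stackelberg model of \cite{strohmeyer} addresses a different problem, the control of a redemption price.

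The closest method is that of Lariviere and Porteus~\cite{lp} for a manufacturer selling to a newsvendor. They express the leader's profit through the follower's quantity and obtain unimodality from an increasing generalized failure rate (see also \cite{lariviere}). Without its two constraints, the stablecoin game is an instance of theirs,\footnote{In the notation of Section~\ref{sec:model}, put $K=Fe^\delta$ and $w=e^b(1-e^{-\delta})$. Then $V=Ne^{\sigma^2/2}+(e^b-1)\mathbb E\min(K,X)-wK$ and $G=e^{-b}wK$.} and we borrow their change of viewpoint. Lemma~\ref{lem:peak} below is the classical monotonicity of the normal hazard rate, which is also used for log-normal debt contracts in \cite{bgg}. Replacing a follower's optimality by a one-sided first-order condition is a device from principal--agent theory \cite{rogerson}. Our proofs assume none of these results.

{\it This paper.}
We observe that GOV's revenue, plus a nonnegative multiple of the vault's marginal payoff, depends only on the probability of a collateral shortfall. A vault that issues coins could always issue fewer, so its marginal payoff is nonnegative. This gives one bound on revenue, whether or not the collateral cap binds, and the bound is attained at a single point. There is no need to compute or differentiate the constrained reply, or to split the rates into ranges.

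Section~\ref{sec:model} recalls the game. Section~\ref{sec:analysis} states Theorem~\ref{thm:main}: for every volatility, the pair proposed in \cite{huo} is the unique equilibrium exactly when it satisfies the collateral and participation constraints. That section also shows that the collateral condition must be added to the printed statement, and solves the game when it fails. Proofs are in Appendices~\ref{app:derivative} and~\ref{app:proofs}.

\section{Model}\label{sec:model}

We use the closed form game of \cite[Eqs.~(5)--(7)]{huo}, with the notation of Table~\ref{tab:model}. The standard normal distribution function and density are $\Phi$ and $\phi$.

\begin{table}\centering
\caption{Parameters and choices}\label{tab:model}
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\
\hline
$N>0$ & Initial value of the collateral\\
$\sigma>0$ & Volatility of the collateral\\
$b>0$ & Rate earned on the proceeds of issuance\\
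$\beta>0$ & Collateral factor, which caps issuance at $\beta N$\\
$u\in\mathbb R$ & Payoff of a vault that stays out\\
\hline
$\delta\ge0$ & Interest rate, chosen by GOV\\
$F\ge0$ & Issuance, chosen by the vault\\
\hline
\end{tabular}
\end{table}

\paragraph{Expected collateral shortfall.}
For $F>0$, define $d_2$ and $d_1$ by
\begin{equation}\label{eq:d}
Fe^\delta=Ne^{-\sigma d_2-\sigma^2/2},\qquad d_1=d_2+\sigma .
\end{equation}
Let $X=Ne^{\sigma Z-\sigma^2/2}$ with $Z$ standard normal. A shortfall $X<Fe^\delta$ occurs when $Z<-d_2$. Its expected size is
\begin{equation}\label{eq:P}
P(F,\delta)=\mathbb E[Fe^\delta-X]_+=Fe^\delta\Phi(-d_2)-N\Phi(-d_1),
\end{equation}
and $P(0,\delta)=0$.\footnote{The text of \cite{huo} gives the log-return mean $0$, whereas the closed form used in its theorem corresponds to mean $-\sigma^2/2$. We keep the closed form. For mean $0$, replace $N$ by $Ne^{\sigma^2/2}$ everywhere except in the cap $\beta N$ and in the constant term of $V$. Our proofs are unaffected.}

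\paragraph{Vaults' perspective.}
Given $\delta$, the vault maximizes
\begin{equation}\label{eq:V}
V(F,\delta)=Ne^{\sigma^2/2}+F(e^b-e^\delta)-(e^b-1)P(F,\delta)
\end{equation}
over $0\le F\le\beta N$. The maximizer is unique, because $V$ is continuous and strictly concave in $F$ (Appendix~\ref{app:derivative}). It is the vault's \emph{reply} to $\delta$ if the maximum is at least $u$. Otherwise the vault \emph{refuses} the rate, and its reply is $F=0$.

\paragraph{GOV's perspective.}
GOV moves first and earns $G(F,\delta)=F(e^\delta-1)$. An \emph{equilibrium} is a pair that maximizes $G$ among all pairs $(F,\delta)$ in which $F$ is the reply to $\delta$.

\section{Stackelberg Equilibrium Analysis}\label{sec:analysis}

Let $p(\delta)=(e^{b-\delta}-1)/(e^b-1)$, a strictly decreasing function with $p(0)=1$ and $p(b)=0$. For $0<\delta<b$, set
\[
x(\delta)=-\Phi^{-1}(p(\delta)),\qquad
\varphi(\delta)=Ne^{-\sigma x(\delta)-\delta-\sigma^2/2}.
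\]
Thus $\varphi(\delta)$ is the issuance at which $d_2=x(\delta)$. On $(0,b)$, the function $x$ increases from $-\infty$ to $\infty$, and $\varphi$ decreases from $\infty$ to $0$. In this notation, the equations that define the rates $\delta_\beta$ and $\delta^*$ in \cite[Eqs.~(24), (28)]{huo} read
\begin{equation}\label{eq:rates}
\varphi(\delta_\beta)=\beta N,\qquad
\sigma\Phi(x^*)=\phi(x^*)\quad\text{with }x^*=x(\delta^*).
\end{equation}

\subsection{Equilibrium with $\delta_\beta\le\delta^*$}

Write $V_F=\partial V/\partial F$. The proof rests on the following identity, valid for all $F>0$ and all $\delta$ (Appendix~\ref{app:derivative}):
\begin{equation}\label{eq:key}
G+e^{-b}FV_F=H(d_2),\qquad
H(x):=(1-e^{-b})Ne^{-\sigma x-\sigma^2/2}\,\Phi(x).
\end{equation}

\begin{lemma}[Peak of the revenue bound]\label{lem:peak}
The equation $\sigma\Phi(x)=\phi(x)$ has exactly one real root $x^*$. The function $H$ is strictly increasing up to $x^*$ and strictly decreasing after it.
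\end{lemma}

In particular, both rates in \eqref{eq:rates} always exist and are unique.

\begin{theorem}\label{thm:main}
Let $N,\sigma,b,\beta>0$ and $u\in\mathbb R$. The pair $(\varphi(\delta^*),\delta^*)$ is an equilibrium if and only if
\begin{align}
&\varphi(\delta^*)\le\beta N\quad(\text{equivalently, }\delta_\beta\le\delta^*),\label{eq:cap}\\
&u\le u^*:=Ne^{\sigma^2/2}+(e^b-1)N\Phi(-x^*-\sigma).\label{eq:part}
\end{align}
When these conditions hold, it is the only equilibrium.
\end{theorem}

Theorem~1 of \cite{huo} states the same conclusion under three assumptions. Its Assumption~3 is \eqref{eq:part}, since $d_1=x^*+\sigma$ at the proposed pair. Its Assumptions~1 and~2, which we do not need, are
\begin{equation}\label{eq:old}
\sigma<2\phi(0),\qquad \beta<\tfrac12(e^b+1)e^{-b-\sigma^2/2}.
\end{equation}
The ordering $\delta_\beta<\delta^*$ is a hypothesis of \cite[Proposition~3]{huo}, on which that theorem relies, but the theorem does not repeat it. Condition \eqref{eq:cap} restores it in weak form. Since \eqref{eq:cap} is necessary, Theorem~\ref{thm:main} covers every parameter choice for which the original conclusion is true.

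\subsection{Equilibrium with $\delta_\beta>\delta^*$}

The three printed assumptions do not imply \eqref{eq:cap}.

\begin{example}
Take $\sigma=\phi(1)/\Phi(1)\approx0.288$, $b=0.1$, $\beta=1/2$ and $u=0$. Then \eqref{eq:part} holds. So does \eqref{eq:old}, because $\sigma<0.3<2\phi(0)$ and $e^{-b-\sigma^2/2}>e^{-0.145}>1/2$. However, $x^*=1$ and $\delta^*<b$, so
\[
\varphi(\delta^*)>Ne^{-0.3-0.1-0.045}>0.55\,N>\beta N .
\]
The vault is not allowed to issue $\varphi(\delta^*)$.
\end{example}

The same revenue bound settles this regime. The next result plays no part in the proof of Theorem~\ref{thm:main}.

\begin{proposition}[Binding collateral cap]\label{prop:cap}
Suppose $\delta_\beta>\delta^*$. If $u<V(\beta N,0)$, the unique equilibrium is $(\beta N,\bar\delta)$, where
\[
\bar\delta=\max\{\delta\in[0,\delta_\beta]:V(\beta N,\delta)\ge u\}.
\]
If $u\ge V(\beta N,0)$, every rate earns zero revenue, so every rate is an equilibrium rate.
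\end{proposition}

\section{Conclusion}

GOV can never earn more than $H(x^*)$. It earns this amount exactly when the pair proposed in \cite{huo} meets the vault's two constraints, and that pair is then the unique equilibrium. In this case the shortfall probability $\Phi(-x^*)$ depends on volatility alone, and $H(x^*)$ is the fee revenue that enters the no-attack condition of \cite[Section~4]{huo}. A designer who applies that condition should first check \eqref{eq:cap}: when it fails, revenue is smaller and is given by Proposition~\ref{prop:cap}.

\appendix

\section{Derivative Analysis}\label{app:derivative}

Since $P=\int_0^{Fe^\delta}\Pr(X<y)\,dy$, we have $\partial P/\partial F=e^\delta\Phi(-d_2)$ for $F>0$. Hence
\begin{equation}\label{eq:VF}
V_F=e^b-e^\delta-(e^b-1)e^\delta\Phi(-d_2)
=(e^b-1)e^\delta\bigl[p(\delta)-\Phi(-d_2)\bigr].
\end{equation}
This is strictly decreasing in $F$, so $V$ is strictly concave in $F$. Substituting $\Phi(-d_2)=1-\Phi(d_2)$ in the middle expression gives
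\[
FV_F=(e^b-1)Fe^\delta\Phi(d_2)-e^bG,
\]
which by \eqref{eq:d} is the identity \eqref{eq:key}. Comparing the same expression with \eqref{eq:P} and \eqref{eq:V} gives
\begin{equation}\label{eq:value}
V=Ne^{\sigma^2/2}+FV_F+(e^b-1)N\Phi(-d_1).
\end{equation}

\section{Proofs}\label{app:proofs}

\noindent\textbf{Lemma~\ref{lem:peak}}
\begin{proof}
The ratio
\[
\frac{\Phi(x)}{\phi(x)}=\int_0^\infty\frac{\phi(x-t)}{\phi(x)}\,dt=\int_0^\infty e^{xt-t^2/2}\,dt
\]
is continuous and increases strictly from $0$ to $\infty$, so it crosses $1/\sigma$ exactly once. The derivative $H'(x)$ has the sign of $\phi(x)-\sigma\Phi(x)$, which is positive before the crossing and negative after it. \qed
\end{proof}

\noindent\textbf{Theorem~\ref{thm:main}}
\begin{proof}
Let $F^*=\varphi(\delta^*)$. At $(F^*,\delta^*)$ we have $d_2=x^*$, so $V_F=0$ by \eqref{eq:VF}. By concavity, $F^*$ maximizes $V(\cdot,\delta^*)$ over all $F\ge0$. By \eqref{eq:value} and \eqref{eq:key}, the payoffs there are $V=u^*$ and $G=H(x^*)>0$. Thus $F^*$ is the reply to $\delta^*$ if and only if \eqref{eq:cap} and \eqref{eq:part} hold. In particular, these conditions are necessary.

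Assume that they hold, and let $F$ be the reply to any rate $\delta$. If $F=0$, then $G=0<H(x^*)$. If $F>0$, then $V_F\ge0$, since otherwise the vault would gain by issuing slightly less. So \eqref{eq:key} and Lemma~\ref{lem:peak} give
\[
G\le H(d_2)\le H(x^*).
\]
Equality throughout forces $V_F=0$ and $d_2=x^*$. Then \eqref{eq:VF} gives $p(\delta)=\Phi(-x^*)=p(\delta^*)$, that is, $\delta=\delta^*$. Every other rate therefore earns strictly less than $\delta^*$, and $(F^*,\delta^*)$ is the unique equilibrium. \qed
\end{proof}

\noindent\textbf{Proposition~\ref{prop:cap}}
\begin{proof}
At $F=\beta N$, the bracket in \eqref{eq:VF} decreases in $\delta$ and vanishes at $\delta_\beta$. So for $\delta\in[0,\delta_\beta]$ the vault's best issuance is $\beta N$, and it accepts exactly when $V(\beta N,\delta)\ge u$. By \eqref{eq:P} and \eqref{eq:V}, $V(F,\cdot)$ is continuous and nonincreasing, and it is strictly decreasing when $F>0$. In particular, a vault that refuses one rate refuses all higher rates.

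If $u\ge V(\beta N,0)$, every positive rate is therefore refused, and the rate $0$ earns nothing.

If $u<V(\beta N,0)$, then $\bar\delta>0$. On $[0,\bar\delta]$ revenue equals $\beta N(e^\delta-1)$, which is strictly increasing. If $\bar\delta<\delta_\beta$, all higher rates are refused and we are done. If $\bar\delta=\delta_\beta$, consider a rate $\delta>\delta_\beta$ with reply $F>0$. From $V_F\ge0$ and \eqref{eq:VF} we get $\Phi(-d_2)\le p(\delta)<p(\delta_\beta)$, so $d_2>x(\delta_\beta)>x^*$. Now \eqref{eq:key} and Lemma~\ref{lem:peak} give
\[
G(F,\delta)\le H(d_2)<H(x(\delta_\beta))=G(\beta N,\delta_\beta).
\]
Hence $\bar\delta$ is the only optimal rate. \qed
\end{proof}

\end{document}
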